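# Optimal Regret Bounds for Lifelong Learning with Few Switches per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lifelong learning when $T$ tasks arrive in sequence, share a representation, and are each processed by a black-box online algorithm. The bound of Alquier, Mai and Pontil charges $\sqrt{\log K/T}$ for learning the best of $K$ representations. We show that a single change of representation inside each task reduces this to $\sqrt{\log K/(mT)}+\log K/T$, where $m$ is the task length. The result follows from an oracle inequality that holds for any prior and any task lengths. We then determine the minimax rate, up to absolute constants, for every limit on the number of changes per task, whether or not the lengths are announced. Unannounced lengths cost an iterated logarithm in the first term and a logarithm in the second, and both are unavoidable.

## 1 INTRODUCTION

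A learner who meets many related tasks should not have to rediscover good features in each of them. Alquier, Mai and Pontil (2017) made this precise in a fully online model. Their meta-algorithm, EWA-LL, draws a representation when a task begins and hands it to an arbitrary within-task algorithm. For losses in $[0,1]$, their Theorem 3.1 bounds the regret against any distribution $\rho$ on representations by the within-task regret plus the *transfer term*

$$
\frac{\eta}{8}+\frac{\mathcal K(\rho,\pi_1)}{\eta T}. \tag{1.1}
$$

Here $\pi_1$ is a prior, $\eta$ is a learning rate and $\mathcal K$ is the Kullback–Leibler divergence. With $K$ representations and $\kappa=\log K/T$, this is of order $\sqrt\kappa$, however long the tasks are.

Later work improves the transfer term in two ways. One is to make stochastic assumptions (Riou, Alquier and Chérief-Abdellatif, 2023; Grant-Hagen, 2026). The other is to update the shared parameter after every observation. Wu, Wang and Lu (2019), whose work is the closest to ours, do this for representations. For tasks of equal length $m$, their transfer term is of order $\sqrt{\kappa/m}$. Denevi, Stamos and Pontil (2020) obtain an analogous gain for a shared bias vector.

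The second approach gives up two features of the original model. First, the representation may change at any round, and each change means retraining the within-task predictor. Lazy sampling (Kalai and Vempala, 2005; Geulen, Vöcking and Winkler, 2010) controls the expected number of changes. Altschuler and Talwar (2018) control their total number, and Asi et al. (2026) control the number of distinct experts used. None of these guarantees a constant number of changes in every task. Second, those analyses weight all rounds equally, whereas the original model weights all tasks equally. A round of task $t$ then has weight $1/m_t$, which may be unknown until the task ends.

The goal of this paper is to find the best possible transfer term when both features are kept. Theorem 3.2 divides the first term of (1.1) by the task length, while bounding the number of changes, or *switches*, in each task on every run. Theorem 5.1 gives matching lower bounds. With at most $s\ge1$ switches per task, lengths of harmonic mean at least $\bar m$, and maximal length $M\ge\max(\bar m^2,2)$, the rates are as follows, each capped at $\min(1,\sqrt\kappa)$.

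| Setting | Transfer term |
|---|---|
| No switch (Alquier et al.) | $\sqrt\kappa$ |
| Unlimited switches, equal lengths (Wu et al.) | $\sqrt{\kappa/\bar m}$ |
| $s$ switches, announced lengths (this paper, tight) | $\sqrt{\kappa/\bar m}+\kappa/s$ |
| $s$ switches, unannounced lengths (this paper, tight) | $\sqrt{\kappa\,\Lambda(\min(\bar m,1/\kappa))/\bar m}+\kappa\log M/s$ |

Here and below,
$$\Lambda(x)=1+\log(1+\log_+x),\qquad \log_+x=\max(0,\log x).$$
The iterated logarithm remains when switching is unrestricted. In ordinary prediction with expert advice, by contrast, an unknown horizon costs only a constant factor (Cesa-Bianchi and Lugosi, 2006).

Section 2 sets up the problem, and Section 3 gives the algorithm and its oracle inequality. Section 4 treats finite classes and dictionary learning. Section 5 gives the minimax rates and Section 6 a uniform bound for convex losses. The longer proofs are in Appendices A and B.

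## 2 PROBLEM

Let $\mathcal G$ be a measurable space of representations $g:\mathcal X\to\mathcal Z$, and let $\mathcal H$ be a set of functions $h:\mathcal Z\to\mathbb R$. Task $t\in\{1,\dots,T\}$ is a sequence of pairs $(x_{t,i},y_{t,i})$, $1\le i\le m_t$. The data are arbitrary, but do not depend on the learner's random draws. The lengths are *announced* if $m_t$ is given when task $t$ begins. They are *unannounced* if the learner is told that a task is over only after its last label.

When run on task $t$ with representation $g$, the within-task algorithm makes online predictions $\hat y^g_{t,i}$. Put

$$
\ell_{t,i}(g)=\ell(\hat y^g_{t,i},y_{t,i}),\qquad
\hat L_t(g)=\frac1{m_t}\sum_{i=1}^{m_t}\ell_{t,i}(g),\qquad
L^*_t(g)=\inf_{h\in\mathcal H}\frac1{m_t}\sum_{i=1}^{m_t}\ell\big(h\circ g(x_{t,i}),y_{t,i}\big).
$$

All functions of $g$ are taken to be measurable, and we write $\pi[f]=\int f\,d\pi$. We assume throughout that

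$$
\ell_{t,i}(g)\in[0,1]\qquad\text{and}\qquad \hat L_t(g)\le L_t^*(g)+\beta(g,m_t). \tag{2.1}
$$

Losses in $[0,C]$ are handled by rescaling.

At round $i$ of task $t$, the learner chooses $\hat g_{t,i}\in\mathcal G$ and incurs the loss $\hat\ell_{t,i}=\ell_{t,i}(\hat g_{t,i})$. A *switch* is an index $i<m_t$ with $\hat g_{t,i+1}\ne\hat g_{t,i}$. At a switch, the within-task algorithm is rerun with the new representation on the examples of the current task seen so far. The compound regret is

$$
\mathcal R=\frac1T\sum_{t=1}^T\frac1{m_t}\sum_{i=1}^{m_t}\hat\ell_{t,i}-\inf_{g\in\mathcal G}\frac1T\sum_{t=1}^TL_t^*(g).
$$

**Remark 2.1.** Theorem 3.1 of Alquier et al. requires only the averages $\hat L_t(g)$ to be bounded, although both of their examples of within-task algorithms assume a bounded loss. Some per-round condition is needed to benefit from long tasks. Without one, the whole loss of a task could fall on its first round, and the task would behave as if it had length one.

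## 3 ALGORITHM

The method has two parts. A *rule* defines a slowly moving sequence of distributions inside each task. A *sampler* then reproduces these distributions exactly with very few switches.

### 3.1 EWA-LL with Switches

Fix a task and drop the index $t$. Given a distribution $\pi$ and a rate $\eta>0$, a rule specifies distributions $p_i(dg)\propto u_i(g)\,\pi(dg)$. It also specifies numbers $a_i>0$, known when the task begins, which will be shown to satisfy

$$
e^{-a_i}p_i\le p_{i+1}\le e^{a_i}p_i. \tag{3.1}
$$

Write $\ell_{<i}=\ell_1+\dots+\ell_{i-1}$. We use three rules, of which only the first needs the length $m$.

**Rule 1.** Take $u_i=\exp(-\eta\,\ell_{<i}/m)$ and $a_i=\eta/m$.

**Rule 2.** Take $u_i=\exp(-\eta\,\ell_{<i}/i)$ and $a_i=2\eta/(i+1)$.

**Rule 3.** Let $\theta=5\eta$, $n_0=\max(1,\theta^2)$ and $b_n=\theta\big(1+\frac14|\log(n/n_0)|\big)^{-2}$. Define

$$
A_n(x)=x+b_ne^{x^2/(4n)},\qquad B_n(y)=\frac n\theta\big(e^{\theta y/n}-1\big),\qquad F_n(R)=\min_{x\in\mathbb R}\{A_n(x)+B_n(R-x)\}.
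$$

With $R_i(g)=\sum_{j\le i}\big(p_j[\ell_j]-\ell_j(g)\big)$, take

$$
u_i=\tfrac12\big(F_{i+1}(R_{i-1}+1)-F_{i+1}(R_{i-1}-1)\big),\qquad a_i=30\eta/(i+1).
$$

Rule 1 is exponential weighting round by round, as in Wu et al. (2019). Rule 3 borrows several devices from parameter-free learning: a Gaussian potential (McMahan and Orabona, 2014), one potential per expert (Luo and Schapire, 2015; Orabona and Pál, 2016), and a discrete derivative (Harvey et al., 2020). Zhang, Cutkosky and Paschalidis (2022) combine such devices with switching costs. The infimal convolution with $B_n$ is added here to obtain the pointwise stability (3.1).

> **Algorithm 1: EWA-LL with switches**
>
> **Input.** A prior $\pi_1$, rates $\eta_1\ge\dots\ge\eta_T>0$, a rule and a within-task algorithm.
>
> **Loop.** For $t=1,\dots,T$:
>
> **i.** Set $\pi_t(dg)\propto\exp\big(-\eta_t\sum_{t'<t}\hat L_{t'}(g)\big)\,\pi_1(dg)$.
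>
> **ii.** At each round $i$ of task $t$, compute $p_i$ from the rule with $(\pi,\eta)=(\pi_t,\eta_t)$, and obtain $\hat g_{t,i}$ from Algorithm 2.

### 3.2 Sampling with Few Switches

> **Algorithm 2: Sampler**
>
> To *open a phase* at round $k$, draw $\hat g_k\sim p_k$ and an independent $U$ uniform on $(0,1]$. Set $c_i=\exp(a_k+\dots+a_{i-1})-1$ for $i\ge k$, so that $c_k=0$.
>
> **Start.** Open a phase at round 1.
>
> **Loop.** To pass from round $i$ to round $i+1$, when the current phase was opened at round $k$:
>
> **i.** If $c_{i+1}>1$, open a new phase at round $i+1$.
>
> **ii.** Otherwise, if $c_i<U\le c_{i+1}$, draw $\hat g_{i+1}$ from
> $$\nu_i=p_k+\frac{p_{i+1}-p_i}{c_{i+1}-c_i}.$$
>
> **iii.** Otherwise, keep $\hat g_{i+1}=\hat g_i$.

Within a phase, the sampler picks one increment $p_{i+1}-p_i$ at random and magnifies it to stand for all the others. Randomizing a telescoping sum in this way is familiar from unbiased simulation (Rhee and Glynn, 2015). The point here is that the magnified increment still gives a probability distribution. A bounded number of randomly timed switches per block is also used, for bandits, by Gan (2026).

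**Lemma 3.1.** *Under (3.1), Algorithm 2 is well defined and $\hat g_i\sim p_i$ for every $i$. If $\sum_{i<m}a_i\le r\log2$ for an integer $r\ge1$, it makes at most $2r-1$ switches in $m$ rounds.*

*Proof.* The signed measure $\nu_i$ has total mass one. It is nonnegative because
$$
p_i-p_{i+1}\le(1-e^{-a_i})p_i\le(e^{a_i}-1)(1+c_i)p_k=(c_{i+1}-c_i)p_k .
$$
Step ii occurs at most once in a phase. For a round $j$ of the phase opened at $k$, the law of $\hat g_j$ is therefore
$$
(1-c_j)p_k+\sum_{i=k}^{j-1}(c_{i+1}-c_i)\nu_i=p_k+\sum_{i=k}^{j-1}(p_{i+1}-p_i)=p_j .
$$
Step i requires $a_k+\dots+a_i>\log2$, and these ranges of indices are disjoint for different phases. So step i occurs at most $r-1$ times, and step ii at most $r$ times. ∎

### 3.3 Bounding the Expected Regret

**Theorem 3.2.** *Assume (2.1), and define $\gamma_t$ and $\sigma_t$ as follows.*

| Rule | Lengths | $\gamma_t$ | $\sigma_t$ |
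|---|---|---|---|
| 1 | announced | $1/8$ | $2$ |
| 2 | unannounced | $(1+\log m_t)/8$ | $2\log_2m_t$ |
| 3 | unannounced | $100\,\Lambda\big(m_t/\max(1,\eta_t^2)\big)$ | $30\log_2m_t$ |

*Then Algorithm 1 satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\Big[\frac1{m_t}\sum_{i=1}^{m_t}\hat\ell_{t,i}\Big]
\le\inf_\rho\Bigg\{\mathbb E_{g\sim\rho}\Big[\frac1T\sum_{t=1}^T\big(L_t^*(g)+\beta(g,m_t)\big)\Big]
+\frac1T\sum_{t=1}^T\frac{\eta_t\gamma_t}{m_t}+\frac{\mathcal K(\rho,\pi_1)}{\eta_TT}\Bigg\},
$$

*where $\rho$ ranges over all probability measures on $\mathcal G$. The same bound holds with $\hat L_t(g)$ in place of $L_t^*(g)+\beta(g,m_t)$.*

*Moreover, if $\eta_t\sigma_t\le r$ for an integer $r\ge1$, then every run makes at most $2r-1$ switches in task $t$.*

The proof is in Appendix A. For a constant rate, Rules 1 and 2 are never worse than (1.1), and they are strictly better as soon as one task has two rounds. For instance, with equal lengths and $\eta\le1/2$, Rule 1 makes at most one switch per task and replaces (1.1) by
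$$
\frac{\eta}{8m}+\frac{\mathcal K(\rho,\pi_1)}{\eta T}.
$$
Rule 3 has larger constants, which we have not optimized, but it attains the optimal order when lengths are unannounced.

## 4 APPLICATIONS

### 4.1 Finite Set of Representations

Let $|\mathcal G|=K\ge2$, let $\pi_1$ be uniform, and put $\bar\beta=\max_g\frac1T\sum_t\beta(g,m_t)$.

**Corollary 4.1.** *Let $m_t=m$ for all $t$. Rule 1 with $\eta_t=\min\{1/2,\sqrt{8m\log K/T}\}$ makes at most one switch per task, and*
$$
\mathbb E\mathcal R\le\bar\beta+\sqrt{\frac{\log K}{2mT}}+\frac{2\log K}{T}.
$$

*Proof.* Apply Theorem 3.2 to Dirac masses, for which $\mathcal K(\rho,\pi_1)=\log K$. ∎

When $\mathcal H$ is finite and the loss is exp-concave, exponential weights within tasks gives $\bar\beta=O(1/m)$. The rate $1/m+1/\sqrt T$ of Alquier et al. then becomes $1/m+1/T$.

The next bound needs no knowledge of $T$, and no knowledge of the lengths beyond an upper bound.

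**Corollary 4.2.** *Suppose that $m_t\le M$ for all $t$, with $M\ge2$. Let $\Gamma_t=\sum_{t'\le t}\Lambda(m_{t'})/m_{t'}$. Rule 3 with*
$$
\eta_t=\min\Bigg\{\frac1{30\log_2M},\ \sqrt{\frac{\log K}{200(1+\Gamma_{t-1})}}\Bigg\}
$$
*makes at most one switch per task, and*
$$
\mathbb E\mathcal R\le\bar\beta+\frac{29\sqrt{(1+\Gamma_T)\log K}+30\log_2M\,\log K}{T}.
$$

*Proof.* Since $\Lambda(m)\le m$, we have $1+\Gamma_{t-1}\ge\Gamma_t$. The inequality $\sum_t(\Gamma_t-\Gamma_{t-1})/\sqrt{\Gamma_t}\le2\sqrt{\Gamma_T}$ then gives $\sum_t\eta_t\gamma_t/m_t\le\sqrt{200\,\Gamma_T\log K}$. Add $\log K/\eta_T$ and use $2\sqrt{200}<29$. ∎

### 4.2 Dictionary Learning

Let $\mathcal G$ consist of the maps $x\mapsto Dx$, where $D$ is a $K\times d$ matrix with unit rows. Let $\mathcal H$ consist of the linear forms of norm at most $B$. Suppose that $\|x_{t,i}\|\le1$, that $\ell$ is $\Phi$-Lipschitz in its first argument, that $m_t=m$, and that $\beta(g,m)\le\beta(m)$. Under $\pi_1$, the rows of $D$ are independent and uniform on the sphere.

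**Corollary 4.3.** *Put $Q=Kd\log(3T)$. Rule 1 with $\eta_t=\min\{1/2,\sqrt{8mQ/T}\}$ uses at most two dictionaries per task, and*
$$
\mathbb E\mathcal R\le\beta(m)+\sqrt{\frac{Q}{2mT}}+\frac{2Q+\Phi B\sqrt K}{T}.
$$

*Proof.* The sphere can be covered by at most $(3T)^d$ caps of Euclidean radius $1/T$, so each such cap has mass at least $(3T)^{-d}$. Fix $D^*$, and let $\rho$ be $\pi_1$ conditioned on every row being within $1/T$ of the corresponding row of $D^*$. Then $\mathcal K(\rho,\pi_1)\le Q$, and $L_t^*(D)\le L_t^*(D^*)+\Phi B\sqrt K/T$ on the support of $\rho$. Apply Theorem 3.2 and take the infimum over $D^*$. ∎

The corresponding transfer term in Alquier et al. is of order $\sqrt{Kd/T}\,\log T$.

## 5 MINIMAX RATES

For $|\mathcal G|=K$, define the *transfer regret*
$$
\mathcal R^\circ=\frac1T\sum_{t=1}^T\frac1{m_t}\sum_{i=1}^{m_t}\hat\ell_{t,i}-\min_{g\in\mathcal G}\frac1T\sum_{t=1}^T\hat L_t(g).
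$$
We always have $\mathcal R\le\mathcal R^\circ+\bar\beta$. The two regrets coincide when $\mathcal H$ has a single element and the within-task algorithm uses it, as in all our lower bounds.

Call the lengths *admissible* if
$$
\frac1T\sum_{t=1}^T\frac1{m_t}\le\frac1{\bar m}\qquad\text{and}\qquad\max_tm_t\le M .
$$
Consider the supremum of $\mathbb E\mathcal R^\circ$ over admissible lengths and losses in $[0,1]$. Take its infimum over learners that make at most $s$ switches in each task and that may know $T,K,s,\bar m,M$. Denote this value by $V^{\rm a}$ for announced lengths and by $V^{\rm u}$ for unannounced lengths. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide absolute constants only.

**Theorem 5.1.** *Let $T,s,\bar m\ge1$, $K\ge2$ and $M\ge2\bar m$ be integers. Put*
$$
\kappa=\frac{\log K}T,\qquad\Lambda_*=\Lambda\big(\min(\bar m,1/\kappa)\big),\qquad P=\max\{1,\min(\bar m,T,s/\kappa)\},\qquad J=\log\frac{PM}{\bar m}.
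$$
*Then*
$$
V^{\rm a}\asymp\min\Big\{1,\ \sqrt{\frac\kappa{\bar m}}+\frac\kappa s\Big\},
\qquad
V^{\rm u}\asymp\min\Big\{1,\ \sqrt\kappa,\ \sqrt{\frac{\kappa\Lambda_*}{\bar m}}+\frac{\kappa J}s\Big\}.
$$

The proof is in Appendix B. Since $\log(M/\bar m)\le J\le\log M$, we have $J\asymp\log M$ when $M\ge\bar m^2$, which gives the table in the introduction.

The proof also shows that both values are of order $\min(1,\sqrt\kappa)$ when $s=0$. So EWA-LL is optimal among learners that never switch, and the first switch changes the rate. With announced lengths and $T\ge\bar m\log K$, one switch per task is as good as unrestricted switching, up to a constant. With unannounced lengths and no bound on $M$, no fixed number of switches improves the order of EWA-LL.

For announced lengths, the lower bound combines the classical random-sign argument with a construction of the kind used by Altschuler and Talwar (2018). The factors $\Lambda_*$ and $J$ need further arguments.

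To obtain $\Lambda_*$, we end a task when a random walk crosses a square-root boundary. Such stopping times also appear in Harvey et al. (2020), and in lower bounds for anytime-valid inference (Corenflos, 2026). They do not suffice here, because the weight $1/m_t$ becomes correlated with the labels and the learner could exploit this. We cancel the correlation exactly by weighting the law of the task by its length.

## 6 UNIFORM BOUNDS

For convex losses, the distributions $p_i$ can be used for averaging instead of sampling.

**Corollary 6.1.** *Suppose that $\ell$ is convex in its first argument, and predict $\int\hat y^g_{t,i}\,p_i(dg)$ at round $i$ of task $t$. Then the regret inequality of Theorem 3.2 holds with no expectation on its left-hand side.*

*Proof.* By Jensen's inequality, the loss of this prediction is at most $p_i[\ell_{t,i}]$. By Lemma 3.1, this is the expected loss of Algorithm 1 at the same round. ∎

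Steps 1 and 3 in Appendix B.2 use a linear loss and apply to arbitrary predictions in $[-1,1]$. Averaging therefore cannot remove the factor $\Lambda_*$.

## 7 CONCLUDING REMARKS

One revision of the representation per task, made at a random time, improves the oracle inequality of EWA-LL without convexity or stochastic assumptions. For finite classes, the method attains the minimax transfer regret under every per-task limit on switches, and the cost of unannounced lengths is determined up to constants.

The bounds with limited switching hold in expectation, and we have not studied their high-probability analogues. Also, as in EWA-LL, the weights involve the losses of every representation. Sampling from them efficiently for large classes remains open.

## References

- Alquier, P., Mai, T. T. and Pontil, M. (2017). Regret bounds for lifelong learning. *AISTATS*. arXiv:1610.08628.
- Altschuler, J. and Talwar, K. (2018). Online learning over a finite action set with limited switching. *COLT*.
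- Asi, H., Feldman, V., Kale, S., Koren, T., Singhal, M. and Talwar, K. (2026). A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Corenflos, A. (2026). An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874.
- Denevi, G., Stamos, D. and Pontil, M. (2020). Online parameter-free learning of multiple low variance tasks. *UAI*.
- Gan, C. (2026). Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.
- Geulen, S., Vöcking, B. and Winkler, M. (2010). Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.
- Grant-Hagen, M. (2026). *Stochastically Constrained Adversarial Lifelong Learning*. MSc thesis, University of Victoria.
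- Harvey, N., Liaw, C., Perkins, E. and Randhawa, S. (2020). Optimal anytime regret for two experts. *FOCS*.
- Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71.
- Luo, H. and Schapire, R. (2015). Achieving all with no parameters: AdaNormalHedge. *COLT*.
- McMahan, H. B. and Orabona, F. (2014). Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*.
- Orabona, F. and Pál, D. (2016). Coin betting and parameter-free online learning. *NeurIPS*.
- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63.
- Riou, C., Alquier, P. and Chérief-Abdellatif, B.-E. (2023). Bayes meets Bernstein at the meta level: an analysis of fast rates in meta-learning with PAC-Bayes. arXiv:2302.11709.
- Wu, Y.-S., Wang, P.-A. and Lu, C.-J. (2019). Lifelong optimization with low regret. *AISTATS*.
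- Zhang, Z., Cutkosky, A. and Paschalidis, I. (2022). Optimal comparator adaptive online learning with switching cost. *NeurIPS*.

## A Proof of Theorem 3.2

We first recall two standard facts about exponential weights (see Cesa-Bianchi and Lugosi, 2006, Chapter 2). For bounded $f$, the Gibbs variational formula reads
$$
\mathsf M_\lambda(f;\pi):=-\frac1\lambda\log\pi[e^{-\lambda f}]=\inf_\rho\Big\{\rho[f]+\frac{\mathcal K(\rho,\pi)}\lambda\Big\}. \tag{A.1}
$$
In particular, $\mathsf M_\lambda$ is nonincreasing in $\lambda$.

Now let $\lambda_1\ge\dots\ge\lambda_n>0$ and $q_j\propto e^{-\lambda_jf_{<j}}\pi$, where $f_{<j}=f_1+\dots+f_{j-1}$. Then $\mathsf M_{\lambda_j}(f_j;q_j)=\mathsf M_{\lambda_j}(f_{<j+1};\pi)-\mathsf M_{\lambda_j}(f_{<j};\pi)$. Summing and using monotonicity gives
$$
\sum_{j=1}^n\mathsf M_{\lambda_j}(f_j;q_j)\le\mathsf M_{\lambda_n}(f_1+\dots+f_n;\pi). \tag{A.2}
$$

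The main step concerns a single task.

**Lemma A.1.** *Run one of the three rules with parameters $(\pi,\eta)$ on a task of length $m$, and let $\gamma$ be the corresponding quantity in Theorem 3.2. Then (3.1) holds, and for every $\rho$,*
$$
\sum_{i=1}^m\big(p_i[\ell_i]-\rho[\ell_i]\big)\le\frac m\eta\,\mathcal K(\rho,\pi)+\eta\gamma. \tag{A.3}
$$

*Proof for Rules 1 and 2.* Hoeffding's lemma gives $p_i[\ell_i]\le\mathsf M_{\lambda_i}(\ell_i;p_i)+\lambda_i/8$. Apply (A.2) and (A.1) with $\lambda_i=\eta/m$ for Rule 1 and $\lambda_i=\eta/i$ for Rule 2. In both cases $\lambda_m=\eta/m$, and (A.3) follows.

For Rule 1, $\log(u_{i+1}/u_i)=-\eta\ell_i/m$. For Rule 2, it equals $\frac\eta{i+1}(\ell_{<i}/i-\ell_i)$. In each case this function takes its values in an interval of length $a_i$, which implies (3.1). ∎

*Proof for Rule 3.* Let $\omega(z)=(1+\frac14|\log z|)^{-2}$, so that $b_n=\theta\omega(n/n_0)$. The function $\log\omega$ is $\frac12$-Lipschitz in $\log z$. Hence $\omega(z)/z$ is decreasing, and $\omega(z)\ge\sqrt z$ for $z\le1$. It also follows that
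$$
(1+1/n)^{-1/2}\le\frac{b_{n+1}}{b_n}\le(1+1/n)^{1/2},\qquad
\sum_{n\ge1}\frac{b_n}n\le\theta\int_0^\infty\omega(z)\frac{dz}z=8\theta. \tag{A.4}
$$

The objective defining $F_n(R)$ is smooth and strongly convex in $x$, and jointly convex in $(x,R)$. So $F_n$ is convex and differentiable, and at the minimizer $F_n'(R)=A_n'(x)=B_n'(R-x)>0$. In particular $u_i>0$. The function
$$D_n(x)=A_n'(x)-1=\frac{b_nx}{2n}e^{x^2/(4n)}$$
is an odd increasing bijection of $\mathbb R$, and $F_n'$ is the inverse of
$$
\Psi_n(u)=D_n^{-1}(u-1)+\frac n\theta\log u,\qquad u>0. \tag{A.5}
$$

*Step 1: stability.* By (A.5), $\log F_n'$ is $(\theta/n)$-Lipschitz. Put $\alpha=(1+1/n)^{3/2}$, which is at most $1+2/n$. For $x\ge0$, (A.4) gives
$$D_{n+1}(x)\le D_n(x)\le D_{n+1}(\alpha x),$$
and so $|D_n^{-1}|\le|D_{n+1}^{-1}|\le\alpha|D_n^{-1}|$. The two terms of (A.5) have the same sign, whence $|\Psi_{n+1}-\Psi_n|\le\frac2n|\Psi_n|$. Thus, whenever $|R|\le n$, we have $F_n'(R)=F_{n+1}'(\tilde R)$ for some $\tilde R$ with $|\tilde R-R|\le2$.

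Take $n=i+1$ and $|w|\le1$. Since $|R_{i-1}+w|\le i$ and $|R_i-R_{i-1}|\le1$,
$$
\big|\log F_{i+2}'(R_i+w)-\log F_{i+1}'(R_{i-1}+w)\big|\le\frac{3\theta}{i+2}.
$$
As $u_i=\frac12\int_{-1}^1F_{i+1}'(R_{i-1}+w)\,dw$, the same bound holds for $|\log(u_{i+1}/u_i)|$. Normalizing at most doubles it. This proves (3.1), because $6\theta=30\eta$.

*Step 2: growth of the potential.* Let $Z$ be a centered Gaussian variable with variance $1/(2n+2)$, and put $y=x^2/(4n)$. Then
$$
\frac12\sum_\pm e^{\frac{(x\pm1)^2}{4(n+1)}}=\mathbb E\big[e^{Zx}\cosh Z\big]\le\mathbb E\big[e^{Zx+Z^2/2}\big]
=\sqrt{\frac{2n+2}{2n+1}}\;e^{\frac{x^2}{2(2n+1)}}\le e^{\frac1{4n}+y-\frac y{3n}}.
$$
Using (A.4), and the inequality $e^{z/n}-1\le(e^z-1)/n$ for real $z$, we get
$$
\frac12\sum_\pm A_{n+1}(x\pm1)-A_n(x)\le b_ne^y\big(e^{(3/4-y/3)/n}-1\big)\le\frac{b_n}n\big(e^{3/4+2y/3}-e^y\big)\le\frac{3b_n}{2n}.
$$
The last inequality holds because the bracket has maximum $\frac4{27}e^{9/4}<\frac32$.

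Let $x$ be the minimizer for $F_n(R)$, and use $x\pm1$ as candidates for $F_{n+1}(R\pm1)$. Since $B_{n+1}\le B_n$, this gives
$$\frac12\sum_\pm F_{n+1}(R\pm1)\le F_n(R)+\frac{3b_n}{2n}.$$
Write $r_i=R_i-R_{i-1}\in[-1,1]$. Bounding the convex function $F_{i+1}$ by its chord on $[R_{i-1}-1,R_{i-1}+1]$ yields
$$
F_{i+1}(R_i)\le F_i(R_{i-1})+u_ir_i+\frac{3b_i}{2i}.
$$
The definition of $p_i$ gives $\pi[u_ir_i]=0$, and $F_1(0)\le b_1\le\theta$. With (A.4), we conclude that
$$
\pi[F_{m+1}(R_m)]\le13\theta. \tag{A.6}
$$

*Step 3: duality.* Set $n=m+1$. For $u\ge0$, put $v=|u-1|$ and $\varphi(u)=u\log u-u+1$. A direct computation gives $\sup_y\{uy-B_n(y)\}=\frac n\theta\varphi(u)$.

Next, $\sup_x\{ux-A_n(x)\}\le vx_*$, where $x_*\ge0$ solves $D_n(x_*)=v$. With $w=x_*^2/(2n)$, this equation reads $we^w=2nv^2/b_n^2$. Since $we^w\ge e^w-1$, we obtain $w\le2\log(1+\sqrt{2n}\,v/b_n)$. Define $\mu\ge1$ and $\lambda>0$ by
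$$
\mu=\max(1,\sqrt n/\theta),\qquad e^\lambda=\sqrt2\,\big(1+\tfrac14\log_+(n/n_0)\big)^2 .
$$
Then $\sqrt{2n}/b_n\le\mu e^\lambda$. This is immediate if $n\ge n_0$. If $n<n_0$, it holds because $n_0=\theta^2$, so that $b_n\ge\sqrt n$. Hence $w\le2\big(\lambda+\mu\log(1+v)\big)$, and for all $R$,
$$
uR\le F_n(R)+\frac n\theta\varphi(u)+2v\sqrt{n\big(\lambda+\mu\log(1+v)\big)}. \tag{A.7}
$$

We may assume that $\mathcal K=\mathcal K(\rho,\pi)$ is finite. Take $u=d\rho/d\pi$, so that $\pi[\varphi(u)]=\mathcal K$. By Pinsker's inequality, $\Delta:=\pi[v]\le\min(2,\sqrt{2\mathcal K})$. We also have $v\log(1+v)\le2\varphi(u)$. For $u\le1$ this follows from $\varphi(u)\ge v^2/2$, and for $u\ge1$ from $\log(1+v)\ge2v/(2+v)$.

Put $X=n\mathcal K/\theta$. By the Cauchy–Schwarz inequality, the $\pi$-integral of the last term of (A.7) is at most
$$
2\sqrt{n\Delta(\lambda\Delta+2\mu\mathcal K)}\le2\sqrt{2n\mathcal K(\lambda+\mu\Delta)}\le X+2\theta(\lambda+\mu\Delta).
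$$
Moreover, $\mu\Delta\le\max(2,\sqrt{2X/\theta})\le2+X/(4\theta)$. Integrating (A.7) at $R=R_m$ and using (A.6) gives
$$
\rho[R_m]\le\tfrac52X+\theta(17+2\lambda).
$$
Finally, $n\le2m$ implies that $\frac52X\le m\mathcal K/\eta$ and that $2\lambda\le2\log2+4\log(1+\log_+z)$, where $z=m/\max(1,\eta^2)$. Therefore $\theta(17+2\lambda)\le100\,\eta\,\Lambda(z)$, which proves (A.3). ∎

*Proof of Theorem 3.2.* For each rule, $\sum_{i<m_t}a_i\le\eta_t\sigma_t\log2$. Lemmas A.1 and 3.1 then give the bound on switches, and show that $\mathbb E\hat\ell_{t,i}=p_i[\ell_{t,i}]$. Dividing (A.3) by $m_t$ and applying (A.1),
$$
\mathbb E\Big[\frac1{m_t}\sum_{i=1}^{m_t}\hat\ell_{t,i}\Big]\le\mathsf M_{\eta_t}(\hat L_t;\pi_t)+\frac{\eta_t\gamma_t}{m_t}.
$$
Sum over $t$, apply (A.2) with $f_t=\hat L_t$, and use (A.1) again. This gives the bound in terms of $\hat L_t$, and (2.1) gives the other form. ∎

## B Proof of Theorem 5.1

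### B.1 Upper Bounds

The bound $1$ is trivial, and EWA-LL achieves $\sqrt{\kappa/2}$ without switching or knowing the lengths.

For announced lengths, use Rule 1 with $\eta=\min(s/4,\sqrt{8\kappa\bar m})$. Theorem 3.2 with $r=\lceil s/2\rceil$ gives at most $s$ switches per task, and
$$V^{\rm a}\le\sqrt{\kappa/(2\bar m)}+4\kappa/s.$$

For unannounced lengths, let $m_0=\lceil\bar m/P\rceil-1$ and fix $\eta\le\eta_0:=s/(200J)$. We modify Algorithm 1 as follows. The distributions $\pi_t$ use the rate $\eta/2$. Rule 3 is run with rate $\eta$ on each task preceded by $m_0$ fictitious rounds of zero loss. The sampler starts at the first real round.

The numbers $a_i$ met by the sampler in one task sum to at most
$$
30\eta\log\frac{m_0+M}{m_0+1}\le30\eta\log\Big(1+\frac{PM}{\bar m}\Big)\le60\eta J\le\lceil s/2\rceil\log2 .
$$
So there are at most $s$ switches per task.

If $m_t>m_0$, the padded task has length at most $2m_t$, and (A.3) gives
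$$
\mathbb E\Big[\frac1{m_t}\sum_i\hat\ell_{t,i}\Big]-\mathsf M_{\eta/2}(\hat L_t;\pi_t)\le\frac{100\,\eta}{m_t}\,\Lambda\Big(\frac{2m_t}{\max(1,\eta^2)}\Big).
$$
If $m_t\le m_0$, the left-hand side is at most 1. By admissibility, there are at most $Tm_0/\bar m<T/P$ such tasks. There are none if $P=T$ or $P=\bar m$. Otherwise $P\ge s/\kappa$, and they form a fraction at most $\kappa/s$ of all tasks.

We now use the elementary inequality
$$\Lambda(cx)\le\Lambda(x)+\log_+c. \tag{B.1}$$
Apply it with $c=2m_t/\bar m$, bound $\log_+c$ by $c$, and sum over tasks using (A.2). This gives
$$
V^{\rm u}\lesssim\frac\kappa\eta+\frac\eta{\bar m}\Lambda\Big(\frac{\bar m}{\max(1,\eta^2)}\Big)+\frac\kappa s .
$$
Take $\eta=\min(\eta_0,\eta_*)$ with $\eta_*=\sqrt{\kappa\bar m/\Lambda_*}$. The argument of $\Lambda$ is then at most $\min(\bar m,1/\kappa)\,\Lambda_*\,(\eta_*/\eta)^2$. By (B.1), the middle term is at most
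$$\frac\eta{\bar m}\big(\Lambda_*+\log\Lambda_*+2\log(\eta_*/\eta)\big)\le\frac{3\eta_*\Lambda_*}{\bar m}.$$
Since $J\ge\log2$, we conclude that $V^{\rm u}\lesssim\sqrt{\kappa\Lambda_*/\bar m}+\kappa J/s$.

### B.2 Lower Bounds

Let $d=\lfloor\log_2K\rfloor$ and $\delta=d/T$, so that $\delta\asymp\kappa$. Take $\mathcal X=\{1,\dots,d\}$. Let $\mathcal G$ contain all maps $\mathcal X\to\{-1,1\}$, with repetitions to reach size $K$, and let $\mathcal H$ contain only the identity. Labels lie in $\{-1,0,1\}$, and $\ell(\hat y,y)=(1-\hat yy)/2$. If $\hat y_{t,i}$ denotes the learner's prediction, then
$$
2T\mathcal R^\circ=\sum_{j=1}^d|Z_j|-W,\qquad
Z_j=\sum_{(t,i):\,x_{t,i}=j}\frac{y_{t,i}}{m_t},\qquad
W=\sum_{t,i}\frac{\hat y_{t,i}\,y_{t,i}}{m_t}.
$$
It suffices to bound $\mathbb E\mathcal R^\circ$ from below for random data that are independent of the learner's draws and always have admissible lengths. A *null task* has length $2\bar m$ and all labels zero.

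For independent uniform signs $\xi_k$, Khintchine's inequality gives $\mathbb E|\sum_kc_k\xi_k|\ge\frac12(\sum_kc_k^2)^{1/2}$. Suppose that each $Z_j$ is such a sum, and that $N$ terms with coefficients at least $w$ are spread as evenly as possible among $Z_1,\dots,Z_d$. Then
$$
\sum_j\mathbb E|Z_j|\ge\frac w3\min\big(N,\sqrt{dN}\big). \tag{B.2}
$$

**Step 1: independent labels.** Let every task have length $\bar m$, let the labels be independent uniform signs, and spread the rounds evenly among the $d$ inputs. Then $\mathbb EW=0$, and (B.2) gives
$$
V^{\rm u}\ge V^{\rm a}\ge\tfrac16\min\big(1,\sqrt{\delta/\bar m}\big). \tag{B.3}
$$

**Step 2: the limit on switches.** Set $I=1$ for announced lengths and $I=\lfloor\log_2(M/\bar m)\rfloor$ for unannounced lengths, and write $V$ for the corresponding value. Fix a positive integer $q\le\bar m$ and put $n=q\lceil\bar m/q\rceil\in[\bar m,2\bar m)$.

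For each task, prepare $I$ consecutive blocks, the $k$-th ending at round $2^{k-1}n$. Split each block into $q$ equal pieces. On each piece the label is a constant sign, uniform and independent of everything else. Assign the $Tq$ pairs $(t,l)$ evenly to the $d$ inputs, and use the input of $(t,l)$ on the $l$-th piece of every block of task $t$. Finally, end task $t$ after block $N_t$, where the $N_t$ are independent and uniform on $\{1,\dots,I\}$. All lengths lie in $[\bar m,M]$, and they are deterministic when $I=1$.

The last block makes up at least half of its task. Conditioning on the lengths and applying (B.2) with $w=1/(2q)$ and $N=Tq$, we get
$$\sum_j\mathbb E|Z_j|\ge\frac T6\min\big(1,\sqrt{\delta/q}\big).$$

To bound $\mathbb EW$, fix $t$ and run the learner on all $I$ blocks of task $t$. This run is independent of $N_t$, agrees with the actual run until the task ends, and has at most $s$ switches. Consider a piece of block $k$, with sign $\xi$ and average prediction $\bar y$. Its contribution to $\mathbb EW$ is $w_k\,\mathbb E[\xi\bar y]$, where
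$$
0\le w_k\le\frac1{qI}\sum_{k'\ge k}2^{k-k'}\le\frac2{qI}.
$$
The first prediction on the piece is independent of $\xi$, and it equals $\bar y$ unless there is a switch inside the piece. So $\mathbb E[\xi\bar y]$ is at most twice the probability of such a switch. Summing over pieces and tasks gives $\mathbb EW\le4sT/(qI)$. With $z=48s/I$, we obtain
$$
2V\ge\frac16\min\big(1,\sqrt{\delta/q}\big)-\frac z{12q}.
$$
For $s=0$, the choice $q=1$ gives $V\gtrsim\min(1,\sqrt\kappa)$.

For $s\ge1$, choose $q=\lceil\max(z,z^2/\delta)\rceil$, so that $z/q\le\min(1,\sqrt{\delta/q})$. If $q\le\bar m$, we get $V\ge\frac1{24}\min(1,\sqrt{\delta/q})$. If $q>\bar m$, the same inequality follows from (B.3). Since $q\le2\max(1,z,z^2/\delta)$,
$$
V\gtrsim\min\big(1,\sqrt\kappa,\kappa I/s\big). \tag{B.4}
$$
For $I=1$, the right-hand side equals $\min(1,\kappa/s)$. Together with (B.3), this proves the claim for $V^{\rm a}$.

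**Step 3: the iterated logarithm.** We show that
$$
V^{\rm u}\gtrsim\min\big(1,\sqrt{\kappa\Lambda_*/\bar m}\big). \tag{B.5}
$$
By (B.3), we may assume that $\min(\bar m,1/\kappa)$ exceeds a large absolute constant. Put
$$N=\lfloor T/d\rfloor\asymp1/\kappa,\qquad n_1=\lceil4\bar m/N\rceil,\qquad n_2=2\bar m.$$
Then $n_2/n_1\ge\min(\bar m,N/4)$. Let $b$ be the largest integer with $4^{16^b}\le n_2/n_1$, so that $b\ge1$ and $b\gtrsim\Lambda_*$.

Let $S_n$ be a simple random walk under a law $\mathbb Q$. Let $\tau$ be the first $n\in[n_1,n_2]$ with $S_n^2\ge bn/72$, and let $\tau=n_2$ if there is none. Put $E=\{S_\tau^2\ge b\tau/72\}$. We claim that $\mathbb Q(E)\ge1/2$.

Since $\mathbb E_{\mathbb Q}S_k^4\le3k^2$, the Paley–Zygmund inequality and symmetry give $\mathbb Q(S_k\ge\sqrt k/2)\ge3/32>1/16$ for all $k\ge1$. For $n\ge b$, cut $n$ steps into $b$ blocks of length at least $n/(2b)$. This shows that
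$$\mathbb Q\big(S_n\ge\sqrt{bn/8}\big)\ge16^{-b}.$$
Apply this to the $16^b$ independent increments $S_{2n}-S_n$ with $n=2^kn_1$ and $16^b\le k<2\cdot16^b$. With probability at least $1-1/e$, one of them is at least $3\sqrt{bn/72}$. As $1+\sqrt2<3$, the boundary is then reached at time $n$ or $2n$, both of which lie in $[n_1,n_2]$. This proves the claim.

Let $\tilde{\mathbb Q}$ be the law on stopped sign sequences with density $\tau/\mathbb E_{\mathbb Q}\tau$ with respect to $\mathbb Q$. Use such a sequence as the labels of a task of length $\tau$. For every function $f$ of the stopped sequence,
$$\mathbb E_{\tilde{\mathbb Q}}[f/\tau]=\mathbb E_{\mathbb Q}[f]\,/\,\mathbb E_{\mathbb Q}[\tau].$$
For any online predictions $\hat y_i\in[-1,1]$, optional stopping under $\mathbb Q$ and the claim therefore give
$$
\mathbb E_{\tilde{\mathbb Q}}\Big[\frac1\tau\sum_{i\le\tau}\hat y_iy_i\Big]=0,\qquad
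\mathbb E_{\tilde{\mathbb Q}}\Big[\frac{\mathbf 1_E}\tau\Big]\ge\frac12\,\mathbb E_{\tilde{\mathbb Q}}\Big[\frac1\tau\Big]. \tag{B.6}
$$

Reserve $N$ consecutive tasks for each input $j$. Within this group, draw independent tasks from $\tilde{\mathbb Q}$, with constant input $j$, until the sum of their inverse lengths reaches $H=N/(4\bar m)$. This takes at most $N$ tasks, because $1/\tau\ge1/(2\bar m)$. The final sum lies in $[H,2H]$, because $1/\tau\le1/n_1\le H$. Make all remaining tasks null. Then
$$\sum_t\frac1{m_t}\le2Hd+\frac T{2\bar m}\le\frac T{\bar m},$$
so the lengths are always admissible. Applying (B.6) conditionally on the past and on the learner's draws gives $\mathbb EW=0$.

Let $Y$ be the sum of $\mathbf 1_E/\tau$ over the tasks drawn in group $j$. Wald's identity and (B.6) give $\mathbb EY\ge H/2$. Since $Y\le2H$, it follows that $\mathbb E\sqrt Y\ge\sqrt{H/8}$.

The law $\tilde{\mathbb Q}$ is invariant under a global change of sign. Hence, given all the values $\tau$ and $|S_\tau|$ in the group, the signs of the nonzero $S_\tau$ are independent and uniform. By Khintchine's inequality,
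$$
\mathbb E|Z_j|\ge\frac12\,\mathbb E\Big(\sum\frac{S_\tau^2}{\tau^2}\Big)^{1/2}\ge\frac12\sqrt{\frac b{72}}\;\mathbb E\sqrt Y\ge\frac{\sqrt{bH}}{48},
$$
where the sum runs over the tasks drawn in group $j$. Thus $V^{\rm u}\ge\frac d{96T}\sqrt{bH}\gtrsim\sqrt{\kappa\Lambda_*/\bar m}$, which proves (B.5).

**Step 4: a few short tasks.** We have $J=\log(M/\bar m)+\log P$, and (B.4) accounts for the first summand. If $P<40$, then $J\asymp\log(M/\bar m)$ and nothing more is needed. So let $P\ge40$, in which case $P=\min(\bar m,T,s/\kappa)$. Put
$$
T'=\lceil T/\sqrt P\rceil,\qquad f=T'/T\in[P^{-1/2},2P^{-1/2}],\qquad\bar m'=\lceil2f\bar m\rceil\le5\bar m/\sqrt P .
$$
Take any $T'$ tasks that are admissible for $(\bar m',M)$, and follow them by $T-T'$ null tasks. The resulting sequence is admissible for $(\bar m,M)$. Also, $M/\bar m'\ge2\sqrt P/5\ge P^{1/4}\ge2$. Applying (B.4) to the first $T'$ tasks gives
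$$
V^{\rm u}\gtrsim f\min\Big(1,\sqrt{\frac\kappa f},\frac{\kappa\log P}{fs}\Big)=\min\Big(f,\sqrt{f\kappa},\frac{\kappa\log P}s\Big).
$$
Since $\kappa/s\le1/P$ and $s\ge1$,
$$
\frac{\kappa\log P}s\le\frac{\log P}P\lesssim f\qquad\text{and}\qquad\frac{\kappa\log P}s\le\sqrt\kappa\,\frac{\log P}{\sqrt P}\lesssim\sqrt{f\kappa}.
$$
Therefore $V^{\rm u}\gtrsim\kappa\log P/s$. With (B.4), this yields $V^{\rm u}\gtrsim\min(1,\sqrt\kappa,\kappa J/s)$. Combining this bound with (B.5) completes the proof. ∎
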